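# Exact Minimax Rates for Two-Sample Tests of Besov Densities under Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of testing whether two samples of sizes $n\le m$ come from the same density on $[0,1]^d$, when separation is measured by an adversarial loss with $\gamma$-smooth discriminators. The densities lie in a ball of the Besov space $B^\alpha_{r,\infty}$, $1\le r\le2$, and may be unbounded. For Hölder discriminators, and for a range of Besov discriminators that includes the Sobolev class when $r=2$, we show that the optimal detection boundary is, up to constants,
$$\frac{(\log n)^{\nu}}{\sqrt n}+n^{-\frac{2(\alpha+\gamma)}{4\alpha+d}}+\big(n^2m^{2-r}\big)^{-\frac{\alpha+\gamma}{(4-r)\alpha+(3-r)d}}.$$
Here $\nu=0$ unless $\gamma=d/4$, in which case $\nu\in[1/4,3/4]$ is given explicitly. A single test, valid in finite samples, attains this boundary under all these losses. The third term describes a new regime, in which two-sample testing is polynomially harder than goodness-of-fit testing and the larger sample affects the rate. The case $r=2$ closes the logarithmic gaps in the theorem of Tang and Yang (2023). In that case we also find the exact price of not knowing $\alpha$, which answers their question on adaptation.

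## 1 Introduction

A two-sample test uses independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_m\sim q$ to decide whether $p=q$. In the nonparametric setting, its quality is measured by the smallest discrepancy that it detects uniformly over a smoothness class. For bounded $\alpha$-smooth densities and the $\ell_2$ distance, the optimal order is $(n\wedge m)^{-2\alpha/(4\alpha+d)}$, the same as when one of the densities is known (Ingster, 1987; Arias-Castro et al., 2018; Li and Yuan, 2019; Kim et al., 2022). If $\alpha$ is unknown, an iterated logarithm appears (Spokoiny, 1996; Ingster, 2000; Butucea and Tribouley, 2006). Besov alternatives and Besov distances have been studied in depth in Gaussian white noise (Lepski and Spokoiny, 1999; Ingster and Suslina, 2000), where the noise level is known and constant.

Tang and Yang (2023) considered two-sample testing under adversarial losses with $\gamma$-smooth discriminators. For bounded densities in a Sobolev-2 ball and $n\asymp m$, they proved the lower bound $n^{-2(\alpha+\gamma)/(4\alpha+d)}\vee n^{-1/2}$. Under Sobolev losses their wavelet tests match it for $0<\gamma<d/4$. A logarithmic factor is lost for the other values of $\gamma$, and also by the test that serves all $\gamma$ at once. Their tests have asymptotic level and require $\alpha$, and they left adaptation open.

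Without smoothness, the picture is different. On a finite alphabet, comparing two unknown distributions is harder than comparing with a known one, because heavy symbols hide differences among light symbols (Batu et al., 2013; Chan et al., 2014). Enlarging only one of the samples then helps (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). The gap between the two problems persists in Wasserstein testing of arbitrary distributions (Do Ba et al., 2011; Lee et al., 2026). Lee et al. (2026) also found the exact goodness-of-fit boundary, with its logarithmic factor, for bounded densities under the 1-Wasserstein distance in dimension four.

In this work we determine the detection boundary, up to constants, over a scale of classes that joins these two pictures. There are three contributions.

1. **Unbounded densities and arbitrary sample sizes.** We allow smoothness to be measured in $L_r$ for any $r\ge1$. For $r<2$ the boundary acquires a polynomial term that depends on both sample sizes. For example, when $m=n$, the $\ell_1$ boundary for densities of bounded variation is $n^{-2/(d+4)}$ if $d\le6$, but $n^{-3/(2d+3)}$ if $d\ge7$.
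2. **Exact logarithms, with one test for all losses.** A logarithm occurs only at $\gamma=d/4$. Its power is $1/4$ for Sobolev discriminators. For Hölder discriminators it is $1/4$ if $4$ divides $d$, and $3/4$ otherwise.
3. **Adaptation.** Over classes containing those of Tang and Yang, ignorance of $\alpha$ costs exactly a factor $\sqrt{\log\log n}$ in sample size when $\gamma<d/4$. It costs nothing when $\gamma\ge d/4$.

The main new device is to divide each squared wavelet coefficient by a fractional power of a maximal function of the larger sample. This is a multiscale relative of the flattening of Diakonikolas and Kane (2016) and of the empirical weights of Lam-Weil et al. (2022). Its analysis in Lemma 3 uses smoothness to show that a region of high density either is visible in the sample at some scale or contributes little variance.

Sections 2 and 3 introduce the losses and the density classes. Section 4 constructs the statistics, and Section 5 states the main results. All proofs are in the Appendix.

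## 2 Adversarial Losses

A class $\mathcal F$ of discriminators defines the adversarial loss, or integral probability metric,
$$d_{\mathcal F}(p,q)=\sup_{g\in\mathcal F}\Big|\int g\,(p-q)\Big|.$$
For $\gamma\ge0$, we write $d^W_\gamma$ when $\mathcal F$ is the unit ball of the Sobolev space $W^{\gamma,2}(\mathbb R^d)$, and $d^H_\gamma$ when it is the unit ball of the Hölder space $C^\gamma(\mathbb R^d)$. For integer $\gamma$ we take $C^\gamma=W^{\gamma,\infty}$. By mollification, requiring continuous derivatives would give the same loss.

All densities are supported in $\Omega=[0,1]^d$. Thus $d^H_0$, $d^W_0$ and $d^H_1$ are equivalent to the $\ell_1$, $\ell_2$ and 1-Wasserstein distances, respectively. Every loss $\mathcal D$ below is a norm of $p-q$, and we also write $\mathcal D(f)$ for that norm of a function $f$.

## 3 Wavelets and Besov Norms

Fix an arbitrarily large integer $S$ and a compactly supported, tensor-product, orthonormal wavelet basis of class $C^S$. Throughout, $0<\alpha<S$ and $0\le\gamma<S$.

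Level $j\ge0$ of the basis, denoted $\overline\Psi_j$, consists of the functions $\psi=2^{jd/2}g(2^j\cdot-k)$, where $k\in\mathbb Z^d$ and $g$ is one of the $2^d-1$ mother wavelets. At level zero, $g$ may also be the scaling function. To such a $\psi$ we attach
$$x_\psi=2^{-j}k,\qquad Q_\psi=x_\psi+[0,2^{-j})^d,\qquad B_\psi=B(x_\psi,A2^{-j}),$$
where $B(x,\rho)$ is a closed sup-norm ball. Let $P_j$ be the projection onto levels $0,\dots,j$. The constant $A\ge1$ is chosen so that $\operatorname{supp}\psi\subset B_\psi$ and so that the kernel of $P_j$ vanishes for $\|x-y\|_\infty>A2^{-j}$. Let $\Psi_j$ be the set of $\psi\in\overline\Psi_j$ whose support meets $\Omega$.

With $f_\psi=\int f\psi$, the Besov norms are given by
$$|f|_{j,t}=\Big(2^{-jd}\sum_{\psi\in\overline\Psi_j}|2^{jd/2}f_\psi|^t\Big)^{1/t},\qquad \|f\|_{B^a_{t,h}}=\Big(\sum_{j\ge0}\big(2^{ja}|f|_{j,t}\big)^h\Big)^{1/h},$$
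with suprema for infinite indices. For $1\le r\le2$, our model is
$$\mathcal B^\alpha_r(L)=\{\text{probability densities }p:\ \operatorname{supp}p\subset\Omega,\ \|p\|_{B^\alpha_{r,\infty}}\le L\}.$$
The class $\mathcal B^\alpha_\circ(L)$ is defined in the same way with the much stronger norm of $B^\alpha_{\infty,1}$. Up to changes of radius, the bounded Sobolev class $\mathcal W^{u,\alpha}_L(\Omega)$ of Tang and Yang lies between $\mathcal B^\alpha_\circ$ and $\mathcal B^\alpha_2$. So do Hölder balls and all Besov balls with integrability index at least $2$.

Put $d_{\gamma,t,h}(p,q)=\|p-q\|_{B^{-\gamma}_{t,h}}$. By duality, this is the adversarial loss generated by the unit ball of $B^\gamma_{t',h'}$, where primes denote conjugate exponents; see Uppal et al. (2019) for estimation under such losses. In particular,
$$d^W_\gamma\asymp d_{\gamma,2,2},\qquad\text{and}\qquad d^H_\gamma\asymp d_{\gamma,1,1}\ \text{ for non-integer }\gamma. \tag{1}$$

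We call a loss **admissible** if it is $d^H_\gamma$, or if it is equivalent to $d_{\gamma,t,h}$ with $1\le t\le r$ and $1\le h\le2$. Its logarithmic exponent is $\nu=0$ when $\gamma\ne d/4$. When $\gamma=d/4$, it is
$$\nu=\begin{cases}1/h-1/4&\text{for }d_{\gamma,t,h},\\ 3/4&\text{for }d^H_\gamma,\ \gamma\text{ not an integer},\\ 1/4&\text{for }d^H_\gamma,\ \gamma\text{ an integer}.\end{cases}\tag{2}$$

A Hölder loss of integer order is not a Besov norm. We handle it through the square function
$$\mathcal S_af=\Big(\sum_{j\ge0}\sum_{\psi\in\overline\Psi_j}2^{2ja+jd}f_\psi^2\,\mathbf 1_{Q_\psi}\Big)^{1/2}.$$

**Lemma 1.** *Let $f$ be the sum of an $L_1$-convergent series in the wavelets of $\bigcup_j\Psi_j$.*

*(a) Every admissible loss satisfies $\sup_j2^{-j\gamma}|f|_{j,1}\lesssim\mathcal D(f)\lesssim\sum_j2^{-j\gamma}|f|_{j,r}$.*

*Suppose in addition that the series is finite and that $\gamma$ is a positive integer.*

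*(b) For $1<s\le2$, we have $d^H_\gamma(f)\lesssim\|\mathcal S_{-\gamma}f\|_s$.*

*(c) If $\|\mathcal S_{-\gamma}f\|_4\le R\|\mathcal S_{-\gamma}f\|_2$, then $d^H_\gamma(f)\gtrsim R^{-2}\|\mathcal S_{-\gamma}f\|_2$.*

## 4 A Weighted Empirical Surrogate to the Negative Besov Norm

The variance of an empirical wavelet coefficient is governed by the local height of the density. When $r<2$, the density need not even be square integrable, so we discount the coefficients located where it is high.

Assume $m\ge n\ge16$ and let $N=\lfloor n/4\rfloor$. The pairs $(X_i,Y_i)$, $i\le2N$, are reserved for testing. Let $\widehat q$ be the empirical measure of $Y_{2N+1},\dots,Y_m$. Set
$$s=\begin{cases}r,&r>1,\\ 1+\min(\alpha/d,1),&r=1,\end{cases}\qquad\quad\theta=1-\frac s2\in\Big[0,\frac12\Big).$$
For $\psi\in\Psi_j$, define
$$M_\psi=\max_{0\le i\le j}2^{id}\,\widehat q\big(B(x_\psi,2A2^{-i})\big),\qquad w_\psi=M_\psi^\theta. \tag{3}$$
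The ball with $i=0$ contains $\Omega$, so $w_\psi\ge1$. When $r=2$, all weights equal one.

The next lemma shows that the weights preserve the signal and vary slowly across levels, whatever the sample.

**Lemma 2.** *(a) For any $f$ and any finitely supported sequence $c_j\ge0$,*
$$\Big\|\Big(\sum_jc_j\sum_{\psi\in\Psi_j}2^{jd}f_\psi^2\mathbf 1_{Q_\psi}\Big)^{1/2}\Big\|_s^2\lesssim\sum_jc_j\sum_{\psi\in\Psi_j}\frac{f_\psi^2}{w_\psi}.$$

*(b) If $\psi\in\Psi_j$, $\psi'\in\Psi_{j'}$, $j\le j'$ and $B_\psi\cap B_{\psi'}\neq\emptyset$, then $w_{\psi'}\le2^{(j'-j+1)d\theta}w_\psi$.*

To measure the noise that remains after weighting, let
$$v_\psi=2^{jd}q(B_\psi),\qquad V_j=2^{-jd}\sum_{\psi\in\Psi_j}\Big(\frac{v_\psi}{w_\psi}\Big)^2,$$
and put
$$\kappa=(2-r)d-r\alpha,\qquad\Lambda_j=m^{r-2}2^{j\kappa}.$$

**Lemma 3.** *If $q\in\mathcal B^\alpha_r(L)$ and $2^{jd}\le m^2$, then $\mathbb EV_j\lesssim1\vee\Lambda_j$.*

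The weights are built from $q$ alone, so they do not discount regions where only $p$ is high. We turn such regions into signal by including the features $\chi_\psi=2^{jd/2}\mathbf 1_{B_\psi}$. The feature vector at level $j$ and the pooled feature vector are
$$F_j=\big(w_\psi^{-1/2}\psi,\ w_\psi^{-1/2}\chi_\psi\big)_{\psi\in\Psi_j},\qquad F_{\le l}=\big(2^{-jd/4}F_j\big)_{0\le j\le l}.$$
For a feature vector $F$, write
$$D(F)=\Big\|\int F\,(p-q)\Big\|,\qquad\Sigma(F)=\int FF^\top(p+q).$$
We abbreviate these as $D_j,\Sigma_j$ for $F_j$ and as $D_{\le l},\Sigma_{\le l}$ for $F_{\le l}$. Note that $D_{\le l}^2=\sum_{j\le l}2^{-jd/2}D_j^2$.

We estimate $D(F)^2$ by a cross U-statistic and studentize it, as in Kim and Ramdas (2024) and Shekhar et al. (2022). Let
$$Z_i=F(X_i)-F(Y_i),\qquad G=\frac1N\sum_{i\le N}Z_i,\qquad\xi_i=\langle G,Z_{N+i}\rangle,\qquad T(F)=\frac{\sum_{i\le N}\xi_i}{(\sum_{i\le N}\xi_i^2)^{1/2}},$$
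with $0/0=0$. Because the observations are paired, the symmetry argument of Efron (1969) gives a sub-Gaussian null tail at every sample size.

**Lemma 4.** *Let $F$ be a fixed bounded feature vector, $x\ge1$ and $\beta\in(0,1)$.*

*(a) If $p=q$, then $\mathbb P(T(F)>x)\le e^{-x^2/2}$.*

*(b) If $ND(F)^2>64\beta^{-1}\big(x\|\Sigma(F)\|_{\rm F}+x^2\|\Sigma(F)\|_{\rm op}\big)$, then $\mathbb P(T(F)>x)\ge1-\beta$.*

**Lemma 5.** *For $\psi\in\Psi_j$ let $\mu_\psi=2^{jd}(p+q)(B_\psi)$, and let $U_j=2^{-jd}\sum_{\psi\in\Psi_j}(\mu_\psi/w_\psi)^2$. Then $U_j\le8V_j+2D_j^2$, and*
$$\|\Sigma_j\|_{\rm F}^2\lesssim2^{jd}U_j,\qquad\|\Sigma_{\le l}\|_{\rm F}^2\lesssim\sum_{j\le l}U_j,\qquad\|\Sigma_j\|_{\rm op}\lesssim\max_{\psi\in\Psi_j}\mu_\psi.$$

## 5 Minimax Two-Sample Test

We test $\mathbb H_0:p=q$. A test $\Phi$ has level $\eta$ on a class $\mathcal P$ if it rejects with probability at most $\eta$ whenever $p=q\in\mathcal P$. For a given loss $\mathcal D$, its power at separation $\Delta$ is
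$$\mathrm{power}(\Phi;\mathcal P,\Delta)=\inf\{\mathbb P_{p,q}(\Phi\text{ rejects}):\ p,q\in\mathcal P,\ \mathcal D(p,q)\ge\Delta\}.$$
Fix $\eta,\beta>0$ with $\eta+\beta<1$. For an admissible loss, with $\nu$ as in Section 3, let
$$\rho_{n,m}=\frac{(\log n)^\nu}{\sqrt n}+n^{-\frac{2(\alpha+\gamma)}{4\alpha+d}}+\big(n^2m^{2-r}\big)^{-\frac{\alpha+\gamma}{(4-r)\alpha+(3-r)d}}.\tag{4}$$
The last denominator equals $4\alpha+d+\kappa$. We begin with the lower bound.

**Theorem 1.** *Let $1\le r\le2$, let $\mathcal D$ be admissible, and let $L$ be sufficiently large. There are $c>0$ and $n_0$ such that, for all $m\ge n\ge n_0$, every test $\Phi$ of level $\eta$ on $\mathcal B^\alpha_r(L)$ satisfies*
$$\mathrm{power}\big(\Phi;\mathcal B^\alpha_r(L),c\rho_{n,m}\big)<1-\beta.$$
*For $r=2$, the same statement holds with $\mathcal B^\alpha_\circ(L)$ in place of $\mathcal B^\alpha_2(L)$.*

We now construct a matching test. Let $J$ be the largest integer such that
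$$2^{J(4\alpha+d)}(1\vee\Lambda_J)\le n^2.\tag{5}$$
The left side is increasing in $J$ and equals one at $J=0$. Let $J_0$ be the largest $j\le J$ with $\Lambda_j\le1$, and let $\omega_j=1+\min(j,J-j)$. The test $\Phi^*$ rejects if
$$T(F_j)>\sqrt{2\log(8\omega_j^2/\eta)}\ \text{ for some }0\le j\le J,\qquad\text{or}\qquad T(F_{\le J_0})>\sqrt{2\log(2/\eta)}.\tag{6}$$
It depends on $\alpha$ and $r$, but neither on $L$ nor on the loss. An unequal division of the level among resolutions was also used by Lee et al. (2026) to remove logarithms. Ours favours both ends of the range, so that one division suits every $\gamma$.

**Theorem 2.** *Let $1\le r\le2$ and $m\ge n\ge16$.*

1. *Whenever the two distributions coincide, $\Phi^*$ rejects with probability at most $\eta$.*
2. *For every $L>0$ and every admissible loss there is a constant $C$, independent of $n$ and $m$, such that*
$$\mathrm{power}\big(\Phi^*;\mathcal B^\alpha_r(L),C\rho_{n,m}\big)\ge1-\beta.$$

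Thus (4) is the optimal detection boundary. For $r=2$ its third term is smaller than its second, which gives the following statement in the setting of Tang and Yang.

**Corollary 1.** *For $L$ and $n$ large and all $m\ge n$, the optimal detection boundary over $\mathcal W^{u,\alpha}_L(\Omega)$, and over $\mathcal B^\alpha_2(L)$, has the order shown below. The test $\Phi^*$ with $r=2$ attains every entry.*

| Loss | $0\le\gamma<d/4$ | $\gamma=d/4$ | $\gamma>d/4$ |
|---|---|---|---|
| $d^W_\gamma$ | $n^{-\frac{2(\alpha+\gamma)}{4\alpha+d}}$ | $n^{-1/2}(\log n)^{1/4}$ | $n^{-1/2}$ |
| $d^H_\gamma$, $d$ divisible by 4 | $n^{-\frac{2(\alpha+\gamma)}{4\alpha+d}}$ | $n^{-1/2}(\log n)^{1/4}$ | $n^{-1/2}$ |
| $d^H_\gamma$, other $d$ | $n^{-\frac{2(\alpha+\gamma)}{4\alpha+d}}$ | $n^{-1/2}(\log n)^{3/4}$ | $n^{-1/2}$ |

We next remove the dependence on $\alpha$ in this setting. Let $\bar J$ be the largest integer with $2^{\bar Jd}\le n^2$. Let $\Phi^{\rm ad}$ be the test (6) with $w_\psi\equiv1$, $J=J_0=\bar J$ and $\omega_j=j+1$. Put
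$$\rho^{\rm ad}_n(\alpha)=\frac{(\log n)^\nu}{\sqrt n}+\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{\frac{2(\alpha+\gamma)}{4\alpha+d}}.$$

**Theorem 3.** *Let $\mathcal D$ be admissible for $r=2$, and let $m\ge n\ge16$.*

1. *The test $\Phi^{\rm ad}$ has level $\eta$ on the class of all distributions. For every $\alpha\in(0,S)$ and $L>0$ there is a constant $C$ such that $\mathrm{power}\big(\Phi^{\rm ad};\mathcal B^\alpha_2(L),C\rho^{\rm ad}_n(\alpha)\big)\ge1-\beta$.*
2. *Let $0<\alpha_1<\alpha_2<S$ and let $L$ be sufficiently large. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every test $\Phi$ of level $\eta$ on $\mathcal B_\circ^{\alpha_2}(L)$ satisfies $\mathrm{power}\big(\Phi;\mathcal B^\alpha_\circ(L),c\rho^{\rm ad}_n(\alpha)\big)<1-\beta$ for some $\alpha\in[\alpha_1,\alpha_2]$.*

For $\gamma\ge d/4$ the first term of $\rho_n^{\rm ad}$ dominates, so adaptation is free there.

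**Remark 1 (the new regime).** When $m=n$, the third term of (4) exceeds the other two by a power of $n$ exactly when
$$\alpha<\frac{(2-r)d}{2(4-r)}\qquad\text{and}\qquad\alpha+2\gamma<\frac{(3-r)d}{4-r}.$$
For instance, if $r=1$ and $\alpha<d/6$, the parametric rate begins at $\gamma=d/3-\alpha/2$, which is larger than $d/4$. The densities in the proof of Theorem 1 are bounded in $B^\alpha_{r,1}$. Hence (4) is also the boundary for any space between $B^\alpha_{r,1}$ and $B^\alpha_{r,\infty}$. This includes $W^{\alpha,r}$ and, for $\alpha=r=1$, the functions of bounded variation.

**Remark 2 (goodness of fit).** If $q\in\mathcal B^\alpha_r(L)$ is known, one can simulate an arbitrarily large second sample. The worst-case goodness-of-fit boundary is therefore the sum of the first two terms of (4), since the lower bounds for these terms use a fixed $q$. The third term is at most the second if and only if $m^{2-r}\ge n^{2\kappa/(4\alpha+d)}$.

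**Remark 3 (Hölder versus Sobolev).** Tang and Yang pass from Sobolev to Hölder losses through $d^H_\gamma\lesssim d^W_\gamma$, which underlies their inequality (9). This comparison holds for integer $\gamma$. For other $\gamma$, the space $B^\gamma_{\infty,\infty}$ does not embed locally in $B^\gamma_{2,2}$. Corollary 1 shows that the distinction matters: when $d/4$ is not an integer, no test achieves under $d^H_{d/4}$ the order $\sqrt{\log n/n}$ that their Theorem 2 gives under $d^W_{d/4}$. The larger order $n^{-1/2}\log n$ in their Corollary 1 is consistent with our results.

## 6 Conclusion

We have found the exact order of the two-sample detection boundary for Besov densities under a family of adversarial losses, for arbitrary sample sizes, together with one test that attains it under all of these losses. For Hölder losses the result covers every integrability index $r\ge1$. Two questions remain open. The first concerns losses with $t>r$, such as Sobolev losses when $r<2$, where the results of Lepski and Spokoiny (1999) suggest further sparse regimes. The second is the price of adaptation when the third term of (4) dominates.

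# Appendix

**Notation.** Constants in $\lesssim$ and $\asymp$ may depend on the basis, on $d,\alpha,r,L,\eta,\beta$ and on the loss. They never depend on $n,m,p,q$, the resolution level or the realized weights. In the lower bounds they are also independent of the small constants $c_1,c_2$. The Frobenius and operator norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. We identify a density with its measure. The cube $\Omega^+=[-2A,1+2A]^d$ contains $B_\psi$ for every $\psi\in\bigcup_j\Psi_j$.

## A Wavelets and Function Spaces

We use the following standard facts (Meyer, 1992; Triebel, 2006).

**(F1)** The kernel of $P_j$ is bounded by $C2^{jd}$, and $|\Psi_j|\asymp2^{jd}$. A ball of radius at most $A2^{-j}$ meets $O(1)$ of the balls $B_\psi$, $\psi\in\Psi_j$. By Jensen's inequality it follows that, for $u\ge1$,
$$2^{-jd}\sum_{\psi\in\Psi_j}\Big(2^{jd}\int_{B_\psi}|f|\Big)^u\lesssim\|f\|_u^u.\tag{7}$$
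Also $|f|_{j,t}\lesssim|f|_{j,u}$ for $t\le u$, provided the level-$j$ coefficients of $f$ vanish outside $\Psi_j$.

**(F2)** We have $W^{\gamma,2}=B^\gamma_{2,2}$ and $B^\gamma_{\infty,1}\subset C^\gamma\subset B^\gamma_{\infty,\infty}$. The last inclusion is an equality for non-integer $\gamma$. Moreover,
$$\|f\|_{B^\alpha_{r,1}}\lesssim\|f\|_r^{1-\alpha/S}\|f\|_{W^{S,r}}^{\alpha/S}.$$

**(F3)** If $q\in\mathcal B^\alpha_r(L)$, then $\|q-P_iq\|_r\lesssim2^{-i\alpha}$. Also $\|q\|_u\lesssim1$ for each $u\ge r$ with $d/r-d/u<\alpha$. In particular, $\|q\|_s\lesssim1$ for the exponent $s$ of Section 4.

**(F4)** For an integer $0\le\gamma<S$ and $1<u<\infty$, we have $\|g\|_{W^{\gamma,u}}\asymp\|\mathcal S_\gamma g\|_u$ (Meyer, 1992, Chapter 6).

We also need one interpolation theorem.

**(F5)** For a positive integer $\gamma$ and $1<u<\infty$, DeVore and Scherer (1979) proved that $(W^{\gamma,1},W^{\gamma,\infty})_{1-1/u,u}=W^{\gamma,u}$. By reiteration, $W^{\gamma,4}=(W^{\gamma,2},W^{\gamma,\infty})_{1/2,4}$. Consequently, for every $\lambda>0$, each $g\in W^{\gamma,4}$ can be written as $g_0+g_1$ with
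$$\|g_0\|_{W^{\gamma,2}}\lesssim\lambda^{-1}\|g\|_{W^{\gamma,4}},\qquad\|g_1\|_{W^{\gamma,\infty}}\lesssim\lambda\|g\|_{W^{\gamma,4}}.$$

## B Proofs for the Two-Sample Test

### B.1 Proof of Theorem 1

It suffices to treat each term of (4) separately. Put $\delta=(1-\eta-\beta)/5$.

Fix a smooth density $p_0$ supported in $\Omega$ and equal to one on $\Omega_0=[1/4,3/4]^d$. Fix a mother wavelet $g$ and a function $b\in C_c^\infty$ with $0\le b\le1$ and $b=1$ on $\operatorname{supp}g$. Write $g_{jk}=g(2^j\cdot-k)$ and $b_{jk}=b(2^j\cdot-k)$.

There is a constant $j_0$ such that, for each $j\ge j_0$, we can choose $\mathcal K_j\subset\mathbb Z^d$ with $|\mathcal K_j|\asymp2^{jd}$ for which the supports of the $b_{jk}$, $k\in\mathcal K_j$, are disjoint subsets of $\Omega_0$. The functions $g_{jk}$ are orthogonal, have integral zero, and satisfy $\int g_{jk}^2=2^{-jd}$. Let $J_1$ be the largest integer with $2^{J_1(4\alpha+d)}\le n^2$.

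#### B.1.1 The first two terms

We apply Ingster's mixture method on several levels at once. Take $q=p_0$ under both hypotheses, so that the second sample carries no information. For a set $\mathcal J$ of levels and independent uniform signs $\sigma_{jk}$, let
$$f_\sigma=\sum_{j\in\mathcal J}\epsilon_j\sum_{k\in\mathcal K_j}\sigma_{jk}g_{jk},\qquad p_\sigma=p_0+f_\sigma.$$
Then $|f_\sigma|_{j,t}\asymp\epsilon_j$ for $j\in\mathcal J$ and all $t$. If $\sum_j2^{j\alpha}\epsilon_j$ is at most a small constant, then $p_\sigma$ is a density. For large $L$ it belongs to both $\mathcal B^\alpha_\circ(L)$ and $\mathcal B^\alpha_r(L)$.

Let $\sigma'$ be an independent copy of $\sigma$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, we obtain
$$1+\chi^2\big(\mathbb E p_\sigma^{\otimes n},p_0^{\otimes n}\big)=\mathbb E\Big(1+\sum_{j,k}2^{-jd}\epsilon_j^2\sigma_{jk}\sigma'_{jk}\Big)^n\le\exp\Big(Cn^2\sum_{j\in\mathcal J}2^{-jd}\epsilon_j^4\Big).\tag{8}$$

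For $\mathcal J\subset\{j_0,\dots,J_1\}$, choose $\epsilon_j=c_1n^{-1/2}2^{jd/4}|\mathcal J|^{-1/4}$. Then $\sum_j2^{j\alpha}\epsilon_j\lesssim c_1$, and (8) is at most $\exp(Cc_1^4)$. For small $c_1$, the mixture is within total variation distance $\delta$ of the null. Every test of level $\eta$ therefore has power at most $\eta+\delta<1-\beta$ at some $p_\sigma$.

It remains to bound the separation. By Lemma 1(a), the choice $\mathcal J=\{j_0\}$ gives $\mathcal D(f_\sigma)\gtrsim c_1n^{-1/2}$, and the choice $\mathcal J=\{J_1\}$ gives $\mathcal D(f_\sigma)\gtrsim c_1n^{-2(\alpha+\gamma)/(4\alpha+d)}$.

When $\gamma=d/4$, we also use $\mathcal J=\{j_0,\dots,J_1\}$, for which $|\mathcal J|\asymp\log n$. Then $2^{-j\gamma}\epsilon_j$ does not depend on $j$, and
$$d_{\gamma,t,h}(f_\sigma)\asymp c_1n^{-1/2}|\mathcal J|^{1/h-1/4}.$$
By (1), this also covers $d^H_\gamma$ for non-integer $\gamma$.

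For integer $\gamma=d/4$, the function $\mathcal S_{-\gamma}f_\sigma$ is supported in $\Omega^+$ and bounded by $c_1n^{-1/2}|\mathcal J|^{1/4}$. Its $L_2$ norm has this same order. Lemma 1(c) therefore applies with $R\lesssim1$ and gives $d^H_\gamma(f_\sigma)\gtrsim c_1n^{-1/2}(\log n)^{1/4}$.

#### B.1.2 The third term

By (5), the third term of (4) is at most $2^{-J(\alpha+\gamma)}$. If $J=J_1$, this has the order of the second term and the proof is complete. That is always the case for $r=2$, because then $\Lambda_j\le1$ for all $j$.

Suppose now that $J<J_1$. Put $j=J+1$ and $H=2^{jd}/m$. Then
$$2^{j(4\alpha+d)}\le n^2<2^{j(4\alpha+d)}\Lambda_j,\qquad\Lambda_j=H^{2-r}2^{-j\alpha r}.\tag{9}$$
Thus $\Lambda_j>1$, which forces $H>1$. In particular $j\to\infty$ as $n\to\infty$, uniformly in $m$. We prove a lower bound of order $2^{-j(\alpha+\gamma)}$.

**The priors.** We use a smooth version of the heavy-and-light construction of Batu et al. (2013), Chan et al. (2014) and Bhattacharya and Valiant (2015). The number of heavy cells is dictated by the Besov constraint. Let
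$$\pi=\delta\,(2^{-j\alpha}/H)^r,\qquad\epsilon=c_22^{-j\alpha}.$$
For $k\in\mathcal K_j$, draw independent variables $\zeta_k\sim\mathrm{Bernoulli}(\pi)$ and independent uniform signs $\sigma_k$. Set
$$\widetilde q=p_0+H\sum_k\zeta_kb_{jk},\qquad\widetilde p=\begin{cases}\widetilde q&\text{under the null prior},\\ \widetilde q+\epsilon\sum_k(1-\zeta_k)\sigma_kg_{jk}&\text{under the alternative prior}.\end{cases}$$
For small $c_2$ both functions are nonnegative, and they have the same integral $z\ge1$. Let $p=\widetilde p/z$ and $q=\widetilde q/z$.

By Markov's inequality, the event $\mathcal G=\{\sum_k\zeta_k\le\pi|\mathcal K_j|/\delta\}$ has probability at least $1-\delta$. On $\mathcal G$, disjointness of the supports gives
$$\|\widetilde q-p_0\|_r\lesssim H(\pi/\delta)^{1/r}=2^{-j\alpha},\qquad\|\widetilde q-p_0\|_{W^{S,r}}\lesssim2^{j(S-\alpha)}.$$
By (F2), $\|\widetilde q-p_0\|_{B^\alpha_{r,1}}$ is bounded by a constant that does not depend on $L$. Also $\|\widetilde p-\widetilde q\|_{B^\alpha_{r,1}}\lesssim c_2$. Hence $p,q\in\mathcal B^\alpha_r(L)$ on $\mathcal G$ when $L$ is large.

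For large $n$, on $\mathcal G$ we also have $z\le2$, and at least half of the $\zeta_k$ vanish. Under the alternative prior, Lemma 1(a) then gives
$$\mathcal D(p,q)\gtrsim c_22^{-j(\alpha+\gamma)}\quad\text{on }\mathcal G.\tag{10}$$

**Poissonization.** Suppose that a test of level $\eta$ has power at least $1-\beta$ at all the alternatives arising on $\mathcal G$. Observe independent Poisson processes with intensities $2n\widetilde p$ and $2m\widetilde q$. For large $n$, and for any values of $\zeta$ and $\sigma$, they contain at least $n$ and $m$ points respectively with probability at least $1-\delta$.

When they do, select $n$ and $m$ of the points at random and in random order. These are independent i.i.d. samples from $p$ and $q$, and we apply the test to them. Otherwise we accept. This procedure rejects with probability at most $\eta+\delta$ under the null prior, and at least $1-\beta-2\delta$ under the alternative prior. The two mixed Poisson laws are therefore at total variation distance at least $2\delta$. We show that this is false for small $c_2$.

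**The divergence in one cell.** Under either prior, the restrictions of the processes to the cells $\operatorname{supp}b_{jk}$, and to the complement of their union, are independent. On the complement, the two priors give the same law.

Regard the data in cell $k$ as a single Poisson process on two copies of that cell, and define
$$\lambda_0=(2n,2m),\qquad\phi=(2nHb_{jk},\,2mHb_{jk}),\qquad\tau=(2n\epsilon g_{jk},\,0).$$
For $\sigma\in\{-1,0,1\}$, let $\Pi_\sigma$ be the Poisson law with intensity $\lambda_0+\sigma\tau$. Let $\Pi_*$ be the law with intensity $\lambda_*=\lambda_0+\phi$, and put $\ell_\sigma=d\Pi_\sigma/d\Pi_*$. The null and alternative laws in the cell are
$$R_0=(1-\pi)\Pi_0+\pi\Pi_*,\qquad R_1=(1-\pi)\tfrac12(\Pi_1+\Pi_{-1})+\pi\Pi_*.$$

The exponential formula for Poisson processes gives
$$\mathbb E_{\Pi_*}[\ell_\sigma\ell_{\sigma'}]=\exp\int\frac{(\sigma\tau-\phi)(\sigma'\tau-\phi)}{\lambda_*}=\exp(a_0+\sigma\sigma'a_1).$$
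The mixed term vanishes because $\phi/\lambda_*=H/(1+H)$ on the support of $\tau$, and $\int\tau=0$. The remaining terms satisfy
$$a_0=\int\frac{\phi^2}{\lambda_*}\le\int\phi\le4\int b,\qquad a_1=\int\frac{\tau^2}{\lambda_*}\le\frac{2n\epsilon^22^{-jd}}{H}\le2\epsilon^2\le1.$$
Since $R_0\ge\pi\Pi_*$,
$$\chi^2(R_1,R_0)\le\frac1\pi\,\mathbb E_{\Pi_*}\Big(\frac{\ell_1+\ell_{-1}}2-\ell_0\Big)^2=\frac{e^{a_0}(\cosh a_1-1)}\pi\lesssim\frac{a_1^2}\pi.$$

**Conclusion.** By the definition of $\pi$ and by (9),
$$|\mathcal K_j|\,\chi^2(R_1,R_0)\lesssim\frac{2^{jd}H^r2^{j\alpha r}}\delta\cdot\frac{c_2^4n^22^{-4j\alpha}}{2^{2jd}H^2}=\frac{c_2^4\,n^2}{\delta\,2^{j(4\alpha+d)}\Lambda_j}\le\frac{c_2^4}\delta.$$
The $\chi^2$ divergence between the two product laws is thus at most $\exp(Cc_2^4/\delta)-1$. For small $c_2$, their total variation distance is at most $\delta$, a contradiction. Together with (10), this proves the theorem. ∎

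### B.2 Proof of Theorem 2

#### B.2.1 Level

The weights are independent of the testing pairs, so Lemma 4 applies conditionally on them. Each positive integer occurs at most twice among the $\omega_j$. The null rejection probability is therefore at most
$$\frac\eta2+\sum_{j\le J}\frac\eta{8\omega_j^2}\le\frac\eta2+\frac\eta4\sum_{k\ge1}k^{-2}\le\eta.$$

#### B.2.2 Power analysis

Let $f=p-q$. By (5), $2^{Jd}\le n^2\le m^2$. Since $\Lambda_j$ is monotone in $j$ and $\Lambda_0\le1$, we have $\Lambda_j\le1$ for all $j\le J_0$.

By Lemma 3, Markov's inequality and a union bound, there is a constant $C$ such that the event
$$\mathcal E=\Big\{V_j\le C\omega_j^2(1\vee\Lambda_j)\text{ for all }j\le J,\quad\sum_{j\le J_0}V_j\le C\log n\Big\}$$
has probability at least $1-\beta/2$. This event depends only on the weights.

Suppose that $\Phi^*$ accepts with probability greater than $\beta$. We show that $\mathcal D(f)\lesssim\rho_{n,m}$, which proves the theorem. There is a realization of the weights in $\mathcal E$ for which the conditional acceptance probability exceeds $\beta/2$. Fix it. Then the condition of Lemma 4(b), with $\beta/2$ in place of $\beta$, fails for every statistic in (6).

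**Bounds on the signal.** The squared threshold at level $j$ is $\lesssim\omega_j$, and $\|\cdot\|_{\rm op}\le\|\cdot\|_{\rm F}$. By Lemma 5,
$$nD_j^2\lesssim\omega_j2^{jd/2}\big(\omega_j(1\vee\Lambda_j)^{1/2}+D_j\big).$$
Since $\sum_{j\le J_0}D_j^2\le2^{J_0d/2}D_{\le J_0}^2$, the pooled statistic gives
$$nD_{\le J_0}^2\lesssim\sqrt{\log n}+2^{J_0d/4}D_{\le J_0}.$$
Solving these quadratic inequalities and using $2^{Jd/2}\le n$, we obtain
$$D_j\lesssim\omega_jn^{-1/2}2^{jd/4}(1\vee\Lambda_j)^{1/4}\quad(j\le J),\qquad D_{\le J_0}\lesssim n^{-1/2}(\log n)^{1/4}.\tag{11}$$

Each dyadic cube carries at most $2^d$ wavelets. Lemma 2(a), applied to a single level, therefore gives
$$|f|_{j,t}\lesssim|f|_{j,s}\lesssim D_j\qquad(t\le r).\tag{12}$$
We now split the expansion of $f$ into three parts. Except in the critical case at the end, we bound each part by Lemma 1(a).

**Levels $j>J$.** Here $|f|_{j,r}\le2L2^{-j\alpha}$, so the contribution is $\lesssim2^{-J(\alpha+\gamma)}$.

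**Levels $J_0<j\le J$.** This range is empty unless $\kappa>0$, which requires $r<2$. By (11) and (12), its contribution is at most a constant times
$$n^{-1/2}m^{(r-2)/4}\sum_{J_0<j\le J}\omega_j2^{j\{(d+\kappa)/4-\gamma\}}.$$
If $\gamma<(d+\kappa)/4$, use $\omega_j\le1+J-j$. The expression then has the order of its last term, which is at most $2^{-J(\alpha+\gamma)}$ by (5). Otherwise it is at most $n^{-1/2}m^{(r-2)/4}(J+1)^2\lesssim n^{-1/2}$.

**Levels $j\le J_0$, with $\gamma\ne d/4$.** The contribution is $\lesssim n^{-1/2}\sum_{j\le J}\omega_j2^{j(d/4-\gamma)}$. For $\gamma>d/4$, the bound $\omega_j\le1+j$ shows that this is $\lesssim n^{-1/2}$. For $\gamma<d/4$, the bound $\omega_j\le1+J-j$ shows that it is $\lesssim n^{-1/2}2^{J(d/4-\gamma)}\le2^{-J(\alpha+\gamma)}$.

**Levels $j\le J_0$, with $\gamma=d/4$.** For any $l$, (12) and Hölder's inequality give
$$d_{\gamma,t,h}(P_lf)\lesssim(l+1)^{1/h-1/2}D_{\le l}.$$
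If $\gamma$ is an integer, Lemma 1(b) and Lemma 2(a) with $c_j=2^{-jd/2}\mathbf 1\{j\le l\}$ give
$$d^H_\gamma(P_lf)\lesssim\|\mathcal S_{-\gamma}P_lf\|_s\lesssim D_{\le l}.$$
In view of (1) and (2), every admissible loss with $\gamma=d/4$ therefore satisfies
$$\mathcal D(P_lf)\lesssim(l+1)^{\nu-1/4}D_{\le l}.\tag{13}$$
Taking $l=J_0$ and using (11), the contribution is $\lesssim n^{-1/2}(\log n)^\nu$.

Adding the three parts gives $\mathcal D(f)\lesssim n^{-1/2}(\log n)^\nu+2^{-J(\alpha+\gamma)}$. Since $J+1$ violates (5), the last quantity is at most a constant times the sum of the second and third terms of (4). ∎

### B.3 Proof of Theorem 3

**Upper bound.** The level is bounded as in B.2.1. Let $p,q\in\mathcal B^\alpha_2(L)$. By (F3), $\|p+q\|_u\lesssim1$ for some $u>2$. Then $U_j\lesssim1$ by (7), and $\mu_\psi\lesssim2^{jd/u}$ by Hölder's inequality. Lemma 5 gives
$$\|\Sigma_j\|_{\rm F}\lesssim2^{jd/2},\qquad\|\Sigma_j\|_{\rm op}\lesssim2^{jd/u},\qquad\|\Sigma_{\le\bar J}\|_{\rm F}\lesssim\sqrt{\log n}.$$
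The threshold $x_j$ at level $j$ satisfies $x_j^2\lesssim\log(j+2)$. Hence $x_j^22^{jd/u}\lesssim x_j2^{jd/2}$.

If $\Phi^{\rm ad}$ accepts with probability greater than $\beta$, then Lemma 4(b) implies
$$D_j\lesssim n^{-1/2}2^{jd/4}\log^{1/4}(j+2)\quad(j\le\bar J),\qquad D_{\le\bar J}\lesssim n^{-1/2}(\log n)^{1/4}.$$
Put $n_*=n/\sqrt{\log\log n}$. Let $l$ be the largest integer with $2^{l(4\alpha+d)}\le n_*^2$, so that $l\le\bar J$. The levels above $l$ contribute $\lesssim2^{-l(\alpha+\gamma)}\lesssim\rho^{\rm ad}_n(\alpha)$ to $\mathcal D(f)$. For the remaining levels, Lemma 1(a), (12) and (13) give
$$\mathcal D(P_lf)\lesssim\begin{cases}n_*^{-1/2}2^{l(d/4-\gamma)}\le2^{-l(\alpha+\gamma)},&\gamma<d/4,\\ n^{-1/2}(\log n)^\nu,&\gamma=d/4,\\ n^{-1/2},&\gamma>d/4.\end{cases}$$
Thus $\mathcal D(f)\lesssim\rho^{\rm ad}_n(\alpha)$.

**Lower bound.** For $\gamma\ge d/4$, the claim follows from Theorem 1 with $\alpha=\alpha_2$. For $\gamma<d/4$, we mix over levels, following Spokoiny (1996) and Ingster (2000).

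Let $\mathcal I$ be the set of integers $j$ for which the solution $\alpha(j)$ of $2^{j(4\alpha(j)+d)}=n_*^2$ lies in $[\alpha_1,\alpha_2]$. Then $|\mathcal I|\asymp\log n$. For $j\in\mathcal I$, take the prior of B.1.1 with $\mathcal J=\{j\}$ and $\epsilon_j=c_12^{-j\alpha(j)}$. Its densities belong to $\mathcal B_\circ^{\alpha(j)}(L)$. Their distance from $p_0$ is $\gtrsim c_12^{-j(\alpha(j)+\gamma)}\gtrsim c_1\rho^{\rm ad}_n(\alpha(j))$.

Let $\mathcal L_j$ be the likelihood ratio of this mixture with respect to $p_0^{\otimes n}$. By (8), $\mathbb E_0\mathcal L_j^2\le(\log n)^{Cc_1^4}$. Wavelets at different levels are orthogonal, so $\mathbb E_0\mathcal L_j\mathcal L_{j'}=1$ for $j\ne j'$. Therefore, for small $c_1$,
$$\mathbb E_0\Big(\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\mathcal L_j-1\Big)^2\le\frac{(\log n)^{Cc_1^4}}{|\mathcal I|}\to0.$$
Every test of level $\eta$ thus has power at most $\eta+o(1)<1-\beta$ at one of these alternatives. ∎

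## C Proofs of Technical Results

### C.1 Proof of Lemma 1

(a) For $d_{\gamma,t,h}$, use $|f|_{j,1}\lesssim|f|_{j,t}\lesssim|f|_{j,r}$ and the ordering of the $\ell_h$ norms.

For $d^H_\gamma$, the inclusion $C^\gamma\subset B^\gamma_{\infty,\infty}$ gives
$$\Big|\int fg\Big|\le\sum_j|f|_{j,1}|g|_{j,\infty}\lesssim\|g\|_{C^\gamma}\sum_j2^{-j\gamma}|f|_{j,1}.$$
For the lower bound, take $g=2^{-j\gamma-jd/2}\sum_{\psi\in\Psi_j}\operatorname{sign}(f_\psi)\psi$. It has norm at most one in $B^\gamma_{\infty,1}\subset C^\gamma$, and $\int fg=2^{-j\gamma}|f|_{j,1}$.

(b) Fix $\varphi\in C_c^\infty$ equal to one on $\Omega^+$, and let $\|g\|_{W^{\gamma,\infty}}\le1$. The Cauchy–Schwarz inequality, Hölder's inequality and (F4) give
$$\int fg=\sum_\psi f_\psi(\varphi g)_\psi\le\int\mathcal S_{-\gamma}f\cdot\mathcal S_\gamma(\varphi g)\lesssim\|\mathcal S_{-\gamma}f\|_s\|\varphi g\|_{W^{\gamma,s'}}\lesssim\|\mathcal S_{-\gamma}f\|_s.$$

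(c) We truncate the optimal Sobolev discriminator. For $\gamma=1$ this idea is familiar from optimal matching (Ajtai et al., 1984; Ambrosio et al., 2019), and Lee et al. (2026) use a related Wasserstein inequality in their multiscale lower bound.

Normalize so that $\|\mathcal S_{-\gamma}f\|_2=1$, and let $g=\sum_j2^{-2j\gamma}\sum_{\psi\in\Psi_j}f_\psi\psi$. Then $\int fg=1$ and $\mathcal S_\gamma g=\mathcal S_{-\gamma}f$. By (F4), $\|g\|_{W^{\gamma,4}}\lesssim R$.

Write $g=g_0+g_1$ as in (F5). By Cauchy–Schwarz and (F4), $|\int fg_0|\lesssim\|g_0\|_{W^{\gamma,2}}\lesssim R/\lambda$. If $\lambda$ is a large constant multiple of $R$, then $\int fg_1\ge1/2$ and $\|g_1\|_{W^{\gamma,\infty}}\lesssim R^2$. ∎

### C.2 Proof of Lemma 2

(a) If $s=2$, the two sides are equal. Let $s<2$, and define
$$M(x)=\sup_{i\ge0}2^{id}\,\widehat q\big(B(x,3A2^{-i})\big).$$
Then $M_\psi\le M(x)$ for $x\in Q_\psi$. The weak-type Hardy–Littlewood inequality for the probability measure $\widehat q$ gives $|\{M>\lambda\}|\lesssim1/\lambda$. Since $s/2<1$, it follows that $\int_{\Omega^+}M^{s/2}\lesssim1$.

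Let $\Gamma$ be the function inside the $L_s$ norm. It is supported in $\Omega^+$. Hölder's inequality with exponents $2/s$ and $1/\theta$ gives
$$\int\Gamma^s\le\Big(\int\Gamma^2M^{-\theta}\Big)^{s/2}\Big(\int_{\Omega^+}M^{s/2}\Big)^\theta\lesssim\Big(\sum_jc_j\sum_{\psi\in\Psi_j}\frac{f_\psi^2}{w_\psi}\Big)^{s/2}.$$

(b) We have $\|x_\psi-x_{\psi'}\|_\infty\le2A2^{-j}$. For $i\le j'$, put $l=i\wedge j$. Then
$$B(x_{\psi'},2A2^{-i})\subset B(x_\psi,2A2^{-(l-1)}).$$
The larger ball has $\widehat q$-mass at most $2^{-(l-1)d}M_\psi$. This follows from (3) if $l\ge1$, and from $M_\psi\ge1$ if $l=0$. Multiplying by $2^{id}$ and using $i-l\le j'-j$ gives $M_{\psi'}\le2^{(j'-j+1)d}M_\psi$. ∎

### C.3 Proof of Lemma 3

Fix $\psi\in\Psi_j$ and write $v=v_\psi$. For $0\le i\le j$, let
$$u_i=2^{id}q\big(B(x_\psi,2A2^{-i})\big),\qquad e_{i,\psi}=2^{jd}\int_{B_\psi}|q-P_iq|.$$
Since $q\ge0$, the bounds on the kernel of $P_i$ give $|P_iq|\lesssim u_i$ on $B_\psi$. Hence, for a constant $C_0\ge1$,
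$$v\le C_0u_i+e_{i,\psi}\qquad(0\le i\le j).\tag{14}$$

Let $I$ be the smallest $i$ with $u_i\ge v/(2C_0)$. It exists because $u_j\ge v$. If $I=0$, then $v\le2C_0$, since $u_0=1$.

Suppose that $I\ge1$. Then (14) at $i=I-1$ gives
$$v\le2e_{I-1,\psi}.\tag{15}$$
The measure $\widehat q$ is based on at least $m/2$ observations. The number of them in $B(x_\psi,2A2^{-I})$ is binomial with mean at least $mv2^{-Id}/(4C_0)$. If this count is at least half its mean, then $M_\psi\ge u_I/2\ge v/(4C_0)$. By Chernoff's bound and $0\le2-r\le1$,
$$\mathbb P\big(M_\psi<v/(4C_0)\big)\le\exp(-cmv2^{-Id})\lesssim(mv2^{-Id})^{r-2}.$$
On this exceptional event we use $w_\psi\ge1$. Since $2-2\theta=s$, we obtain
$$\mathbb E(v/w_\psi)^2\lesssim v^s+(2^{Id}/m)^{2-r}v^r.$$

Combining this with (15) and the case $I=0$, every $\psi\in\Psi_j$ satisfies
$$\mathbb E(v_\psi/w_\psi)^2\lesssim1+v_\psi^s+\sum_{0\le i<j}(2^{id}/m)^{2-r}e_{i,\psi}^r.$$
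Summing over $\psi$ and applying (7) and (F3) gives
$$\mathbb EV_j\lesssim1+\|q\|_s^s+\sum_{i<j}(2^{id}/m)^{2-r}\|q-P_iq\|_r^r\lesssim1+m^{r-2}\sum_{i<j}2^{i\kappa}.$$
The last term is $\lesssim\Lambda_j$ if $\kappa>0$, and $\lesssim1$ if $\kappa<0$. If $\kappa=0$, then $r<2$, and the term equals $jm^{r-2}\lesssim m^{r-2}\log m\lesssim1$. ∎

### C.4 Proof of Lemma 4

(a) If $p=q$, then given $G$ the variables $\xi_i$ are independent and symmetric. Condition also on their absolute values and apply Hoeffding's inequality to their signs.

(b) Write $\Sigma=\Sigma(F)$, $D=D(F)$ and $\bar z=\mathbb EZ_1$, so that $\|\bar z\|=D$. In the semidefinite order,
$$\mathbb EZ_1Z_1^\top\preceq2\Sigma,\qquad\mathbb EGG^\top\preceq\bar z\bar z^\top+2\Sigma/N.$$
Therefore
$$\mathbb E\sum_i\xi_i^2\le2N\operatorname{tr}(\Sigma\,\mathbb EGG^\top)\le2N\|\Sigma\|_{\rm op}D^2+4\|\Sigma\|_{\rm F}^2=:R.$$
Also $\mathbb E\sum_i\xi_i=ND^2$. Conditioning on $G$ gives
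$$\operatorname{Var}\Big(\sum_i\xi_i\Big)\le R+N^2\operatorname{Var}\langle G,\bar z\rangle\le2R.$$
By the inequalities of Chebyshev and Markov, with probability at least $1-\beta$,
$$\sum_i\xi_i\ge ND^2-2\sqrt{R/\beta}\qquad\text{and}\qquad\sum_i\xi_i^2\le2R/\beta.$$
On this event $T(F)>x$ provided $N^2D^4>16x^2R/\beta$. Under the stated condition, each of the two summands of $16x^2R/\beta$ is less than $N^2D^4/2$. ∎

### C.5 Proof of Lemma 5

We have $\mu_\psi=2v_\psi+2^{jd/2}\int\chi_\psi(p-q)$. Squaring and using $w_\psi^{-2}\le w_\psi^{-1}$ in the second term gives $U_j\le8V_j+2D_j^2$.

For $j\le j'$, let $\Sigma_{jj'}=\int F_jF_{j'}^\top(p+q)$. The four entries indexed by a pair $(\psi,\psi')\in\Psi_j\times\Psi_{j'}$ vanish unless $B_\psi$ meets $B_{\psi'}$. By (F1), each $\psi'$ has $O(1)$ such partners $\psi$.

The functions $\psi$ and $\chi_\psi$ are bounded by $C2^{jd/2}$, and similarly at level $j'$. By Lemma 2(b), each nonzero entry therefore has absolute value at most a constant times
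$$\frac{2^{(j-j')d/2}\mu_{\psi'}}{\sqrt{w_\psi w_{\psi'}}}\lesssim2^{-(j'-j)d(1-\theta)/2}\,\frac{\mu_{\psi'}}{w_{\psi'}}.$$
Hence
$$\|\Sigma_{jj'}\|_{\rm F}^2\lesssim2^{-(j'-j)d(1-\theta)}\,2^{j'd}\,U_{j'}.$$
Taking $j=j'$ gives the bound on $\|\Sigma_j\|_{\rm F}$. The matrix $\Sigma_j$ is symmetric, and each of its rows has $O(1)$ nonzero entries, each of size $\lesssim\max_\psi\mu_\psi$. This gives the bound on $\|\Sigma_j\|_{\rm op}$. Finally, because $\theta<1/2$,
$$\|\Sigma_{\le l}\|_{\rm F}^2\le2\sum_{j\le j'\le l}2^{-(j+j')d/2}\|\Sigma_{jj'}\|_{\rm F}^2\lesssim\sum_{j'\le l}U_{j'}\sum_{j\le j'}2^{-(j'-j)d(1/2-\theta)}\lesssim\sum_{j'\le l}U_{j'}.\qquad∎$$
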